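\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{example}[thm]{Example}
\newtheorem{problem}[thm]{Problem}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}

\newcommand{\F}{\mathbb{F}}
\newcommand{\HH}{\mathrm{H}}
\newcommand{\II}{\mathrm{I}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Hom}{\mathrm{Hom}}

\title{\textbf{\Large How to Share a Secret on a Spike\\ over the Wrong Characteristic}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The ports at the tip of the generalized Fano and non-Fano matroids are ideal
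in some characteristics, and rank inequalities give lower bounds on their
linear information ratios in the others. We ask for the true values. These
matroids are spikes. For every spike whose dependent transversals are affinely
independent modulo a prime $q$, we determine the optimal share size of linear
schemes for its tip port over large fields of characteristic $q$. For instance,
the generalized Fano port of prime order $p$ has linear information ratio
$1+1/(\min(p,q)+1)$ in every characteristic $q\neq p$. We also show that the
tip port of any spike representable over a prime field has a linear scheme of
ratio $3/2$ in every characteristic. For the binary spike of rank $n\geq5$ in
odd characteristic, no linear scheme has ratio below $15/11$, and none with a
secret of dimension less than $\log_2 n$ has ratio below $3/2$.
\end{abstract}

\section{Introduction}

In a \emph{secret sharing scheme}, a dealer hands \emph{shares} to some
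participants so that the sets in a prescribed \emph{access structure} can
compute a \emph{secret}, while the remaining sets learn nothing about it. The
\emph{information ratio} is the size of the largest share divided by the size
of the secret. A representation of a matroid gives linear schemes of ratio $1$
for its ports \cite{BD}. If the field is required to have a characteristic in
which the matroid is not representable, larger shares may be needed.

Lower bounds in this situation come from \emph{characteristic-dependent linear
rank inequalities} \cite{BKL,DFZ}. Jafari and Khazaei \cite{JK} obtained the
value $4/3$ for the Fano and non-Fano ports in the wrong characteristic.
Pe\~na-Macias \cite{PM} considered, for each $t\geq2$, the matroid of the vectors
\begin{equation}\label{eq:matrix}
c=e_1+\cdots+e_{t+1},\qquad a_i=e_i,\qquad b_i=c-e_i\qquad(1\leq i\leq t+1).
\end{equation}
Its port at $c$ is called $\mathcal F_t$ if the vectors are read in a
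characteristic that divides $t$, and $\mathcal N_t$ otherwise. He proved that
the linear information ratios satisfy
\begin{equation}\label{eq:PM}
\lambda_{\mathrm{char}(\F)\nmid t}(\mathcal F_t)\geq\frac{t+2}{t+1},
\qquad
\lambda_{\mathrm{char}(\F)\mid t}(\mathcal N_t)\geq\frac{t+3}{t+2}.
\end{equation}
The same vectors are studied in network coding; see \cite{PS} for recent
results. Exact linear information ratios have also been found for ports of some
small non-representable matroids, such as the V\'amos and tic-tac-toe matroids
\cite{FKMP,BBFP}. For $t>2$, we know of no scheme matching \eqref{eq:PM} and of
no improvement of it. Both bounds tend to $1$ as $t$ grows, so we ask whether
they are the true values, and how large the true values can be.

\textbf{Contributions.} The matroids \eqref{eq:matrix} are \emph{spikes} with
\emph{tip} $c$. Such a matroid is described by a set $\D$ of binary vectors,
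which lists its dependent transversals. All our results concern linear schemes
for ports at the tip. We prescribe the characteristic $q$ of the field, but not
its size.
\begin{itemize}
\item If $\D$ is affinely independent modulo $q$, we find the optimal share
size for every dimension of the secret (Theorem \ref{thm:exact}). This covers
$\mathcal F_t$ for every prime $t$, and $\mathcal N_t$ for every $t$ when
\eqref{eq:matrix} is read in a characteristic greater than $t$. We deduce that
the first bound in \eqref{eq:PM} is an equality exactly when $t$ is prime, and
that the second one never is (Corollary \ref{cor:tight}).
\item If the spike is representable over a prime field or in characteristic
zero, we construct a scheme of ratio $3/2$ in every characteristic (Theorem
\ref{thm:upper}). The secret has two symbols and each share has three, whatever
the rank. A larger constant, with secrets of doubly exponential length, can be
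extracted from the protocols of Applebaum and Arkis \cite{AA}.
\item For the binary spike of rank $n$ and odd $q$, we show that the optimal
share size for a secret of dimension $d<\log_2n$ is exactly
$\lceil 3d/2\rceil$. For secrets of any dimension, the ratio is at least
$15/11$ once $n\geq5$ (Theorem \ref{thm:binary}). These ports are among the
$\mathcal F_t$ and $\mathcal N_t$, so large members of the two families can cost
more than the Fano port.
\end{itemize}
When \eqref{eq:matrix} is read in a positive characteristic smaller than $t$
and the dimension of the secret is unrestricted, we obtain bounds but not the
exact ratio.

\textbf{Organization of the work.} Section 2 contains two lemmas on subspaces,
and Section 3 introduces the ports of spikes. The three theorems are proved in
Section 4. In Section 5 we apply them to $\mathcal F_t$ and $\mathcal N_t$.

\section{Information Theory}

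All vector spaces have finite dimension, $O$ is the zero space and
$[n]=\{1,\ldots,n\}$. For subspaces of a common space we write
\[
\HH(A_1,\ldots,A_r)=\dim(A_1+\cdots+A_r),\qquad \II(A;B)=\dim(A\cap B),
\]
and $\HH(A\mid B)=\HH(A)-\II(A;B)$. A linear map into $Z$ is considered
\emph{modulo} $A\leq Z$ by composing it with $Z\to Z/A$.

The following configuration will be found inside every scheme for a binary
spike.

\begin{defn}\label{def:odd}
Let $\F$ be a field of characteristic other than $2$, and let $S=\F^d$. An
\emph{odd system} of type $(d,k)$ and length $n$ consists of subspaces
$Z_1,\ldots,Z_n\leq Z$ of dimension at most $k$ and linear maps
$\zeta_1,\ldots,\zeta_n:S\to Z$ such that
\begin{description}
\item[(i)] $(\zeta_i+\zeta_j)S\leq Z_i+Z_j$ for all $i\neq j$.
\item[(ii)] $\zeta_i$ has rank at least $d-k$ modulo $Z_i$, for all $i$.
\end{description}
\end{defn}

Adding new independent vectors to $Z$ and to $Z_i$ preserves (i) and (ii). In
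the next two proofs we therefore assume $\HH(Z_i)=k$ for all $i$. By (i), we can
also fix linear maps $u_{ij}:S\to Z_i$ with
\begin{equation}\label{eq:u}
\zeta_i+\zeta_j=u_{ij}+u_{ji}\qquad(i\neq j).
\end{equation}

\begin{lem}\label{lem:five}
An odd system of type $(d,k)$ and length at least $5$ satisfies $4d\leq11k$.
\end{lem}
\begin{proof}
For distinct $i,j,l$, the map
$2\zeta_i=(\zeta_i+\zeta_j)+(\zeta_i+\zeta_l)-(\zeta_j+\zeta_l)$ takes values
in $Z_i+Z_j+Z_l$. From (ii),
\begin{equation}\label{eq:triple}
\HH(Z_i,Z_j,Z_l)\geq k+(d-k)=d.
\end{equation}
By \eqref{eq:u}, the map
\[
(u_{12}-u_{13},\;u_{21}-u_{24},\;u_{34}-u_{31},\;u_{43}-u_{42}):
S\to Z_1\oplus Z_2\oplus Z_3\oplus Z_4
\]
takes values in the space of quadruples with sum zero. By \eqref{eq:triple},
that space has dimension at most $4k-d$. So the kernel $S'$ of the map has
codimension at most $4k-d$ in $S$. On $S'$ we have
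\[
h:=\zeta_1-u_{12}=u_{21}-\zeta_2=u_{31}-\zeta_3=\zeta_4-u_{42}.
\]
Together with (i), this gives
\[
(\zeta_5+h)S'\leq(Z_5+Z_1)\cap(Z_5+Z_4),\qquad
(\zeta_5-h)S'\leq(Z_5+Z_2)\cap(Z_5+Z_3).
\]
Each intersection contains $Z_5$ and has dimension at most $4k-d$, again by
\eqref{eq:triple}. Thus it has dimension at most $3k-d$ modulo $Z_5$. Adding
the two maps, we see that $\zeta_5|_{S'}$ has rank at most $2(3k-d)$ modulo
$Z_5$. Hence $d-k\leq(4k-d)+2(3k-d)$, which is the claim.
\end{proof}

The next proof reduces to the theorem on two families of subspaces of Lov\'asz
\cite{Lo}, in the threshold form due to F\"uredi \cite{Fu}. We include their
argument because we need it in positive characteristic.

\begin{lem}\label{lem:wedge}
An odd system of type $(d,k)$ with $d>2k$ has length
$n\leq\binom{2k+2}{k+1}\leq2^d$.
\end{lem}
\begin{proof}
We extend scalars so that $\F$ is infinite. The subspaces
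\[
U_i^{\pm}=\{(s,\pm\zeta_is+z):s\in S,\ z\in Z_i\}\leq S\oplus Z
\]
have dimension $d+k$. For $i\neq j$, equation \eqref{eq:u} shows that
$U_i^+\cap U_j^-$ contains $(s,\zeta_is-u_{ij}s)$ for every $s$, so
$\II(U_i^+;U_j^-)\geq d$. The first coordinate $s$ of a vector of
$U_i^+\cap U_i^-$ satisfies $2\zeta_is\in Z_i$. By (ii), such $s$ form a space
of dimension at most $k$, so $\II(U_i^+;U_i^-)\leq2k\leq d-1$.

We intersect with a subspace of codimension $d-1$ in general position. This
gives subspaces $G_i^\pm\leq U_i^\pm$ of dimension $k+1$ such that
$G_i^+\cap G_j^-=O$ exactly when $i=j$. A general linear map to $\F^{2k+2}$ is
injective on every $G_i^++G_j^-$, so we may suppose that all these subspaces lie
in $\F^{2k+2}$. Let $g_i^\pm\in\bigwedge^{k+1}\F^{2k+2}$ be the exterior product
of a basis of $G_i^\pm$. Then $g_i^+\wedge g_j^-\neq0$ exactly when $i=j$.
Therefore $g_1^+,\ldots,g_n^+$ are linearly independent, and
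$n\leq\binom{2k+2}{k+1}\leq2^{2k+1}\leq2^d$.
\end{proof}

\section{Secret Sharing}

\begin{defn}
Let $\Gamma$ be an access structure on a set $P$, that is, a family of subsets
closed under taking supersets. Its members are the \emph{qualified} sets. A
\emph{linear scheme} for $\Gamma$ over a finite field $\F$ consists of
subspaces $C\neq O$ and $X_a$, $a\in P$, of an $\F$-vector space $V$, such that
\begin{description}
\item[(i)] $C\leq\sum_{a\in A}X_a$ if $A\in\Gamma$.
\item[(ii)] $C\cap\sum_{a\in A}X_a=O$ if $A\notin\Gamma$.
\end{description}
\end{defn}

The dealer draws $u$ uniformly from $U=V^*$. The secret is $u|_C$ and the share
of $a$ is $u|_{X_a}$. Condition (i) says that the secret is zero whenever all
shares in $A$ are zero. Condition (ii) says that every value of the secret
occurs with all shares in $A$ equal to zero. Conversely, take a vector space
$U$, a linear secret map onto $\F^d$ and linear share maps with these two
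properties. The row spaces of these maps form a linear scheme with $\HH(C)=d$.

\begin{defn}
For a prime $q$, let $\mu_q(\Gamma,d)$ be the minimum of $\max_a\HH(X_a)$ over
the linear schemes for $\Gamma$ with $\HH(C)=d$, over all finite fields of
characteristic $q$. The \emph{linear information ratio in characteristic $q$} is
\[
\lambda_q(\Gamma)=\inf_{d\geq1}\frac{\mu_q(\Gamma,d)}{d}.
\]
The quantities in \eqref{eq:PM} are the infima of $\lambda_q$ over the
indicated primes $q$.
\end{defn}

Let $n\geq3$. We use $2n$ participants $a_i=(i,0)$ and $b_i=(i,1)$, $i\in[n]$.
The pairs $\{a_i,b_i\}$ are the \emph{legs}. Each $v\in\{0,1\}^n$ gives a
\emph{transversal} $T_v=\{(i,v_i):i\in[n]\}$.

\begin{defn}
A set $\D\subseteq\{0,1\}^n$ is \emph{stable} if no two of its vectors differ
in exactly one coordinate. In that case, the \emph{spike port} $\Gamma_\D$ is
the access structure whose qualified sets are the sets containing a leg and the
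transversals $T_y$ with $y\notin\D$.
\end{defn}

These are the ports at the tip of the spikes of rank $n$, and the sets $T_x$,
$x\in\D$, are the dependent transversals of the spike; see \cite{Ox}. Every
non-qualified set is either some $T_x$ with $x\in\D$ or a proper subset of a
transversal.

Suppose that the spike is represented over a field $\mathbb K$, with tip $c$. We
scale the vectors so that $b_i=a_i-c$. Modulo $c$, the vectors $a_i$ form a
circuit, so $\sum w_ia_i=w_0c$ with $w_1,\ldots,w_n\neq0$. Since
$\sum w_i(a_i-v_ic)=(w_0-\sum w_iv_i)c$, we have
\begin{equation}\label{eq:rep}
\D=\Big\{v\in\{0,1\}^n:\sum_iw_iv_i=w_0\text{ in }\mathbb K\Big\}.
\end{equation}

\begin{example}\label{ex:family}
For the vectors \eqref{eq:matrix} in characteristic $p$, we have $n=t+1$ and
$w_0=\cdots=w_n=1$. So $\D$ consists of the vectors whose Hamming weight is
congruent to $1$ modulo $p$. We denote this port by $\Gamma_{t,p}$. It is an
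$\mathcal F_t$ if $p\mid t$, and an $\mathcal N_t$ otherwise. For every $p>t$,
the set $\D$ is $\{e_1,\ldots,e_n\}$, as it is in characteristic zero. The Fano
port is $\Gamma_{2,2}$ and the non-Fano port is $\Gamma_{2,3}$. We call
$\Gamma_{p,p}$ the \emph{generalized Fano port of order $p$}. The port of the
\emph{binary spike} of rank $n$ is $\Gamma_{n-1,2}$.
\end{example}

\section{Producing inequalities and schemes}

For $\X\subseteq\{0,1\}^n$, let $J(\X)$ be the set of coordinates that are not
constant on $\X$. Given subspaces $X_i^b$, for $i\in[n]$ and $b\in\{0,1\}$, and
a binary vector $v$, we write $X_v=\sum_iX_i^{v_i}$.

We begin with an inequality for each affine dependency among binary vectors. As
in \cite{PM}, the error terms come from the vector deletion technique of
\cite{BKL}.

\begin{prop}\label{prop:ineq}
Let $\X\subseteq\{0,1\}^n$ be nonempty, $J=J(\X)$ and $y\in\{0,1\}^n$. The
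inequality
\[
\HH(C)\leq\frac{1}{|J|+1}\sum_{i\in J}\HH(X_i^{y_i})
+\sum_{i\in J}\HH(C\mid X_i^0,X_i^1)+\HH(C\mid X_y)+\sum_{x\in\X}\II(C;X_x)
\]
holds for all subspaces over $\F$ if and only if $y$ lies in the affine hull of
$\X$ over $\F$.
\end{prop}
\begin{proof}
Suppose $y=\sum_{x\in\X}c_xx$ with $\sum c_x=1$. We intersect $C$ with $X_y$
and with each $X_i^0+X_i^1$, $i\in J$. Then, for each $x\in\X$ in turn, we pass
to a complement of the intersection with $X_x$. The result is a subspace
$C'\leq C$ such that
\[
C'\leq X_y,\qquad C'\leq X_i^0+X_i^1\ \ (i\in J),\qquad C'\cap X_x=O\ \ (x\in\X),
\]
and whose codimension is at most the sum of the last three terms of the
inequality. For $x\in\X$, take a linear map $g_x:V\to C'$ that is the identity
on $C'$ and zero on $X_x$. Then $g=\sum c_xg_x$ is the identity on $C'$.

If $i\notin J$, then $x_i=y_i$ for all $x\in\X$, so $g$ vanishes on
$X_i^{y_i}$. If $i\in J$, take a linear map $\alpha_i:C'\to X_i^{y_i}$ with
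$z-\alpha_iz\in X_i^{1-y_i}$ for all $z\in C'$. The map $g_x\alpha_i$ is zero
when $x_i=y_i$, and it is the identity otherwise. The second case occurs, so
$\alpha_i$ is injective. Moreover $g\alpha_i=0$, because
$\sum c_x(x_i-y_i)=0$. Since $C'=g(X_y)$, we get
\[
\HH(C')\leq\sum_{i\in J}\big[\HH(X_i^{y_i})-\HH(C')\big],
\]
and the inequality follows.

If $y$ is outside the affine hull, some equation $\sum w_iv_i=w_0$ holds on $\X$
and fails at $y$. Let $V$ be generated by $a_1,\ldots,a_n,c$ with the single
relation $\sum w_ia_i=w_0c$. Put $C=\langle c\rangle$ and
$X_i^b=\langle a_i-bc\rangle$. Then $c\in X_y$. For $x\in\X$, the functional
$a_i\mapsto x_i$, $c\mapsto1$ shows that $c\notin X_x$. So the left side is $1$
and the right side is at most $|J|/(|J|+1)$.
\end{proof}

To construct schemes, we separate the part of each share that serves its leg
from the part in excess.

\begin{defn}\label{def:model}
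Let $\D$ be stable and $S=\F^d$. An \emph{affine model} of type $(d,k)$ for
$\D$ consists of subspaces $W_i^b\leq W$ of dimension at most $k$ and linear
maps $\phi_0,\ldots,\phi_n:S\to W$ such that the maps
$\psi(v)=\phi_0+\sum_iv_i\phi_i$ satisfy
\begin{description}
\item[(i)] $\psi(x)S\leq W_x$ for all $x\in\D$.
\item[(ii)] $\psi(y)$ is injective modulo $W_y$ for all
$y\in\{0,1\}^n\setminus\D$.
\end{description}
The model is \emph{private} if, in addition,
\begin{description}
\item[(iii)] $W=\phi_iS+W_v+W_i^{1-v_i}$ for all $v\in\{0,1\}^n$ and $i\in[n]$.
\end{description}
\end{defn}

\begin{lem}\label{lem:model}
Let $\D$ be stable and let $\F$ be a finite field.
\begin{description}
\item[(a)] If $\Gamma_\D$ has a linear scheme over $\F$ with a secret of
dimension $d$ and shares of dimension at most $d+k$, then $k\geq0$ and $\D$ has
an affine model of type $(d,k)$.
\item[(b)] If $\D$ has a private affine model of type $(d,k)$ over $\F$, then
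$\Gamma_\D$ has such a scheme.
\end{description}
\end{lem}
\begin{proof}
(a) Let $Y_i^b$ be the space of shares of $(i,b)$. Each leg is qualified, so
there are linear maps $\rho_i^b:Y_i^b\to S$ such that the secret is
$\rho_i^0\xi_i^0+\rho_i^1\xi_i^1$ whenever $\xi_i^0,\xi_i^1$ are the shares of
the $i$-th leg. The participant $(i,1-b)$ alone is not qualified, so $\rho_i^b$
is onto. In particular $k\geq0$. Choose a linear right inverse $\iota_i^b$ of
$\rho_i^b$.

Let $W$ be the quotient of $\bigoplus_{i,b}Y_i^b$ by the space of tuples of
shares that the dealer can produce. Let $W_i^b$ be the image of
$\ker\rho_i^{1-b}$ in $W$; it has dimension at most $k$. Let $\psi(v)$ be induced
by
\[
\sum_i\big[(1-v_i)\iota_i^1+v_i\iota_i^0\big].
\]
For binary $v$, we have $\psi(v)s\in W_v$ if and only if some tuple of shares
satisfies $\xi_i^{v_i}=0$ and $\rho_i^{1-v_i}\xi_i^{1-v_i}=s$ for all $i$. This
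means that the secret $s$ occurs with all shares in $T_v$ equal to zero.
Conditions (i) and (ii) follow.

(b) Let $U$ be the space of tuples
$\big(s,(\alpha_i)_i,(\pi_i^b)_{i,b}\big)$, with $s,\alpha_i\in S$ and
$\pi_i^b\in W_i^b$, such that
\begin{equation}\label{eq:dealer}
\phi_0s+\sum_i\phi_i\alpha_i=\sum_{i,b}\pi_i^b.
\end{equation}
The secret is $s$, and the share of $(i,b)$ is
$(\alpha_i-bs,\ \pi_i^{1-b})$. Each leg recovers $s$ by subtraction.

The shares in $T_v$ vanish exactly when $\alpha_i=v_is$ and $\pi_i^{1-v_i}=0$
for all $i$. By \eqref{eq:dealer}, this occurs with secret $s$ if and only if
$\psi(v)s\in W_v$. So (i) and (ii) give the required behavior of the
transversals.

Finally, remove the $i$-th participant from $T_v$ and set the remaining shares
equal to zero. Equation \eqref{eq:dealer} becomes
\[
\psi(v)s+\phi_i(\alpha_i-v_is)=\sum_j\pi_j^{v_j}+\pi_i^{1-v_i}.
\]
By (iii), it has a solution for every $s$. Hence the secret map is onto, and
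proper subsets of transversals learn nothing.
\end{proof}

Let $m_q(\D)$ be the minimum of $|J(\X)|$ over the sets $\X\subseteq\D$ whose
affine hull over $\F_q$ contains a binary vector outside $\D$. If there is no
such set, we put $m_q(\D)=\infty$ and read $d/\infty$ as $0$.

\begin{thm}\label{thm:exact}
Let $\D$ be stable, let $q$ be prime and $m=m_q(\D)$. For every $d\geq1$,
\[
\mu_q(\Gamma_\D,d)\geq d+\left\lceil\frac dm\right\rceil.
\]
If $\D$ is affinely independent over $\F_q$, then equality holds for every $d$,
and so $\lambda_q(\Gamma_\D)=1+1/m$.
\end{thm}
\begin{proof}
For $m=\infty$, the lower bound is contained in Lemma \ref{lem:model}(a).
Otherwise, take $\X\subseteq\D$ with $|J(\X)|=m$ and a binary vector
$y\notin\D$ in its affine hull. For the subspaces of a scheme, the last three
terms in Proposition \ref{prop:ineq} vanish. So $m$ of the shares have total
dimension at least $(m+1)d$, which gives the lower bound.

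Now let $\D$ be affinely independent and $k=\lceil d/m\rceil$. We construct a
private affine model of type $(d,k)$ over the algebraic closure
$\overline{\F}_q$. It involves finitely many scalars, so it is defined over a
finite field and Lemma \ref{lem:model}(b) applies.

Let $\dim W=nk+d$. Choose $2nk$ vectors in $W$ such that any $nk+d$ or fewer of
them are independent. Split them into $2n$ groups of $k$, which span the
subspaces $W_i^b$. Every $W/W_v$ has dimension $d$. If $\X\subseteq\{0,1\}^n$
and $|J(\X)|\geq m$, then
\begin{equation}\label{eq:span}
W_v+\sum_{x\in\X}W_x=W\qquad\text{for all }v\in\{0,1\}^n,
\end{equation}
because the left side contains at least $nk+mk\geq nk+d$ of the chosen vectors.

Extend $\D$ to an affine basis $\mathcal E$ of $\F_q^n$. Put $Q_z=W_z$ for
$z\in\D$, and $Q_z=W$ for $z\in\mathcal E\setminus\D$. The affine maps $\psi$
that satisfy (i) are freely parametrized by their values
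$\psi(z)\in\Hom(S,Q_z)$, $z\in\mathcal E$. Consider the maps
\[
\psi(y):S\to W/W_y\quad(y\in\{0,1\}^n\setminus\D),\qquad
\phi_i:S\to W/W_v\quad(i\in[n],\ v\in\{0,1\}^n).
\]
We claim that the determinant of each one is a nonzero polynomial in the
parameters.

For the first kind, write $y=\sum_{z\in\X}c_zz$ with $\X\subseteq\mathcal E$,
all $c_z\neq0$ and $\sum c_z=1$. As the parameters vary,
$\psi(y)=\sum c_z\psi(z)$ runs through all of $\Hom(S,\sum_{z\in\X}Q_z)$. If
$\X\not\subseteq\D$, the space $\sum Q_z$ is $W$. If $\X\subseteq\D$, then
$|J(\X)|\geq m$ by the definition of $m$, and $\sum Q_z$ maps onto $W/W_y$ by
\eqref{eq:span}. In both cases some choice of parameters gives an isomorphism.

For the second kind, write $e_i=\sum_{z\in\X}c_zz$ with
$\X\subseteq\mathcal E$, all $c_z\neq0$ and $\sum c_z=0$. Then
$\phi_i=\sum c_z\psi(z)$. Suppose $\X\subseteq\D$, and take $x\in\X$. The binary
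vector obtained by changing the $i$-th coordinate of $x$ is $x\pm e_i$, so it
lies in the affine hull of $\X$. It is outside $\D$ by stability. Thus
$|J(\X)|\geq m$, and the previous argument applies. The case
$\X\not\subseteq\D$ is also as before. This proves the claim.

The field $\overline{\F}_q$ is infinite, so some choice of parameters makes all
these determinants nonzero. For that choice, (ii) and (iii) hold.
\end{proof}

A representable spike can have exponentially many dependent transversals, and
then the values $\psi(x)$ cannot be chosen freely. Our second construction moves
the equation \eqref{eq:rep} into the multiplicative group of the field. As in
twisted Reed--Solomon codes \cite{BPR}, a product of evaluation points appears
when the lowest and highest coefficients of a polynomial are compared. The
neighboring coefficients contribute sums over the same points. These sums are
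affine in $v$, so an affine model can cancel them.

\begin{lem}\label{lem:poly}
Let $\theta_0,\ldots,\theta_n\in\overline{\F}_q^{\,\times}$ with
$\theta_1,\ldots,\theta_n\neq1$, and let
\[
\D=\Big\{v\in\{0,1\}^n:\prod_{i\in[n]}\theta_i^{v_i}=\theta_0\Big\}.
\]
Then $\D$ is stable and has private affine models of types $(2,1)$ and $(1,1)$
over a finite field of characteristic $q$.
\end{lem}
\begin{proof}
Stability follows from $\theta_i\neq1$. In a large finite field $\F$ containing
all the $\theta_i$, choose successively elements $z_{i,0}$ and
$z_{i,1}=\theta_iz_{i,0}$ so that these $2n$ elements are distinct and nonzero.
Let $W$ be the dual of the space of polynomials in $\F[z]$ of degree at most
$n+1$. Let $W_i^b$ be spanned by the evaluation at $z_{i,b}$. For binary $v$, put
\[
f_v(z)=\prod_i(z-z_{i,v_i}),\qquad
\nu(v)=\sum_iz_{i,v_i},\qquad
\eta(v)=\sum_i\frac{1}{z_{i,v_i}}.
\]
The functions $\nu$ and $\eta$ are affine in $v$. With
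$\gamma=\theta_0\prod_i(-z_{i,0})\neq0$, we have $f_v(0)=\gamma$ if and only if
$v\in\D$.

Write $[f]_j$ for the coefficient of $z^j$ in $f$, and define
$\psi_1(v),\psi_2(v)\in W$ by
\begin{align*}
\psi_1(v)(f)&=[f]_0-\gamma\big([f]_n+\nu(v)[f]_{n+1}\big),\\
\psi_2(v)(f)&=[f]_1+\eta(v)[f]_0-\gamma[f]_{n+1}.
\end{align*}
Both are affine in $v$. The polynomials annihilated by $W_v$ are those of the
form $f=(\alpha+\beta z)f_v$. They satisfy
\[
[f]_0=\alpha f_v(0),\quad [f]_1=(\beta-\alpha\eta(v))f_v(0),\quad
[f]_n=\alpha-\beta\nu(v),\quad [f]_{n+1}=\beta.
\]
Therefore
\[
\psi_1(v)(f)=(f_v(0)-\gamma)\alpha,\qquad
\psi_2(v)(f)=(f_v(0)-\gamma)\beta.
\]
So $\psi_1(v)$ and $\psi_2(v)$ lie in $W_v$ if $v\in\D$, and they are
independent modulo $W_v$ otherwise. This gives (i) and (ii) for both
\[
\psi(v)(s_1,s_2)=s_1\psi_1(v)+s_2\psi_2(v)\qquad\text{and}\qquad
\psi(v)s_1=s_1\psi_1(v).
\]

The subspace $W_v+W_i^{1-v_i}$ is the hyperplane of functionals that vanish at
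the monic polynomial $(z-z_{i,1-v_i})f_v$, of degree $n+1$. The coefficient of
$v_i$ in $\psi_1(v)$ is the functional
$f\mapsto-\gamma(z_{i,1}-z_{i,0})[f]_{n+1}$, which does not vanish there. Hence
(iii) holds for both models.
\end{proof}

\begin{thm}\label{thm:upper}
Let $\Gamma_\D$ be the port at the tip of a spike that is representable over a
prime field or over a field of characteristic zero. For every prime $q$ and
every $d\geq1$,
\[
\mu_q(\Gamma_\D,d)\leq\left\lceil\frac{3d}{2}\right\rceil.
\]
In particular, $\lambda_q(\Gamma_\D)\leq3/2$.
\end{thm}
\begin{proof}
Write $\D$ as in \eqref{eq:rep}. If $\mathbb K$ has characteristic zero, apply a
$\mathbb Q$-linear map $\mathbb K\to\mathbb Q$ that kills none of the finitely
many nonzero elements among the $w_i$ and the $\sum w_iv_i-w_0$. Then clear
denominators and reduce modulo a large prime. This does not change $\D$, and
$w_1,\ldots,w_n$ remain nonzero. So we may suppose $\mathbb K=\F_p$.

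If $p=q$, then $W=S$, $W_i^b=O$ and
$\psi(v)=(\sum w_iv_i-w_0)\,\mathrm{id}$ form a private affine model of type
$(d,0)$. If $p\neq q$, take $\omega\in\overline{\F}_q^{\,\times}$ of order $p$
and $\theta_i=\omega^{w_i}$ for $0\leq i\leq n$. Lemmas \ref{lem:poly} and
\ref{lem:model}(b) give two schemes over a common field. Their secrets have
dimensions $2$ and $1$, and their shares have dimensions at most $3$ and $2$,
respectively. We use $\lfloor d/2\rfloor$ independent copies of the first scheme,
and one copy of the second if $d$ is odd.
\end{proof}

The last theorem shows that, for each $d$, the bound $\lceil3d/2\rceil$ is
attained.

\begin{thm}\label{thm:binary}
Let $\Gamma$ be the port at the tip of the binary spike of rank $n$, and let $q$
be an odd prime.
\begin{description}
\item[(a)] If $n>2^d$, then $\mu_q(\Gamma,d)=\lceil3d/2\rceil$.
\item[(b)] If $n\geq5$, then $15/11\leq\lambda_q(\Gamma)\leq3/2$.
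\end{description}
\end{thm}
\begin{proof}
The upper bounds come from Theorem \ref{thm:upper}. For the lower bounds, take a
scheme in characteristic $q$ with a secret of dimension $d$ and shares of
dimension at most $d+k$. Lemma \ref{lem:model}(a) gives an affine model of type
$(d,k)$ for the set $\D$ of vectors of odd weight.

Fix $x\in\D$. Let $x^i$ and $x^{ij}$ be obtained from $x$ by changing the
indicated coordinates. Put $Z=W/W_x$, let $Z_i$ be the image of $W_i^{1-x_i}$ in
$Z$, and let $\zeta_i$ be $\psi(x^i)$ modulo $W_x$. Since $\psi$ is affine,
\[
\psi(x^i)+\psi(x^j)=\psi(x)+\psi(x^{ij})\qquad(i\neq j).
\]
Both $x$ and $x^{ij}$ are in $\D$, so $(\zeta_i+\zeta_j)S\leq Z_i+Z_j$. On the
other hand, $x^i\notin\D$, so $\psi(x^i)$ has rank $d$ modulo $W_{x^i}$. It
therefore has rank at least $d-k$ modulo
\[
W_{x^i}+W_i^{x_i}=W_x+W_i^{1-x_i}.
\]
Thus we have an odd system of type $(d,k)$ and length $n$. If $n>2^d$, Lemma
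\ref{lem:wedge} gives $k\geq d/2$. If $n\geq5$, Lemma \ref{lem:five} gives
$k\geq4d/11$.
\end{proof}

\section{Examples and applications}

We return to the ports $\Gamma_{t,p}$ of Example \ref{ex:family}, which have
ideal linear schemes in characteristic $p$.

\begin{prop}\label{prop:family}
Let $t\geq2$, let $p\neq q$ be primes and $\ell=\min(p,q)$.
\begin{itemize}
\item If $t<\ell$, then $\lambda_q(\Gamma_{t,p})=1$.
\item If $\ell\leq t\leq p$, then
$\mu_q(\Gamma_{t,p},d)=d+\left\lceil\frac{d}{\ell+1}\right\rceil$ for all $d$,
and $\lambda_q(\Gamma_{t,p})=\frac{\ell+2}{\ell+1}$.
\item If $t>p$, then
$\frac{\ell+2}{\ell+1}\leq\lambda_q(\Gamma_{t,p})\leq\frac32$.
\end{itemize}
\end{prop}
\begin{proof}
Let $m=m_q(\D)$. We first show that $m\leq\ell+1$ when $t\geq\ell$. Put
$h=e_1+\cdots+e_{\ell+1}$. If $\ell=q$, then $h\notin\D$ is an affine combination
of $e_1,\ldots,e_{q+1}\in\D$ over $\F_q$. If $\ell=p$, then $h\in\D$, and
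\[
0=\frac1p\,(e_1+\cdots+e_{p+1}-h)
\]
expresses $0\notin\D$ as an affine combination of vectors of $\D$. In both cases
only $\ell+1$ coordinates vary. The third item now follows from Theorems
\ref{thm:exact} and \ref{thm:upper}.

Suppose $t\leq p$. Then $\D$ consists of $e_1,\ldots,e_{t+1}$, together with the
all-ones vector if $t=p$. It is affinely independent over $\F_q$, because
$p+1\neq1$ in that field. Let $\X\subseteq\D$ have a binary vector $y\notin\D$ in
its affine hull. The line through two binary vectors contains no third one, so
$|\X|\geq3$. If $\X$ contains the all-ones vector, then $|J(\X)|=p+1$. Otherwise,
$y$ is supported on $J(\X)$, and its weight is congruent to $1$ modulo $q$ and
different from $1$. So $|J(\X)|\geq q+1$.

In both cases $\ell+1\leq|J(\X)|\leq t+1$. Hence $m=\infty$ if $t<\ell$, and
$m=\ell+1$ otherwise. Theorem \ref{thm:exact} gives the first two items.
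\end{proof}

\begin{cor}\label{cor:tight}
Let $t\geq2$, and let $r$ be the largest prime factor of $t$.
\begin{itemize}
\item For $\mathcal F_t=\Gamma_{t,p}$ with $p\mid t$, we have
$\lambda_{\mathrm{char}(\F)\nmid t}(\mathcal F_t)\geq\frac{p+2}{p+1}$, with
equality if $t=p$.
\item For $\mathcal N_t=\Gamma_{t,p}$ with $p\nmid t$, we have
$\lambda_{\mathrm{char}(\F)\mid t}(\mathcal N_t)\geq\frac{r+2}{r+1}$, with
equality if $p>t$.
\end{itemize}
Consequently, the first bound in \eqref{eq:PM} is an equality if and only if $t$
is prime, and the second is always strict.
\end{cor}
\begin{proof}
We apply Proposition \ref{prop:family} to each admissible $q$. In the first item
$\ell\leq p\leq t$, and for $t=p$ any $q>p$ gives equality. In the second item
$\ell\leq q\leq r\leq t$, and for $p>t$ the choice $q=r$ gives equality. The
last assertion holds because $(\ell+2)/(\ell+1)$ is strictly decreasing in
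$\ell$.
\end{proof}

\begin{example}
Read the vectors \eqref{eq:matrix} over the rationals. The resulting port has
linear information ratio $1+1/(q+1)$ in each characteristic $q\leq t$, whether or
not $q$ divides $t$, and ratio $1$ in each characteristic $q>t$. For $t=7$, the
ratios in characteristics $2,3,5,7$ are $4/3$, $5/4$, $7/6$, $9/8$. The inequality
that gives the exact value in characteristic $q$ is the following case of
Proposition \ref{prop:ineq}, where $A_I$ and $B_I$ denote sums of subspaces:
\begin{align*}
\HH(C)\leq{}&\frac{1}{q+2}\sum_{i\in[q+1]}\HH(B_i)+\HH\big(C\mid B_{[q+1]}\big)\\
&+\sum_{i\in[q+1]}\Big[\HH(C\mid A_i,B_i)+\II\big(C;A_{[q+1]-i},B_i\big)\Big].
\end{align*}
\end{example}

\begin{rem}
A stable set has at most two vectors in each two-dimensional face of the cube.
Hence $m_q(\D)\geq3$, and the lower bound $1+1/m$ on the ratio never exceeds
$4/3$. Since $15/11>4/3$, Theorem \ref{thm:binary} shows that affine independence
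cannot be dropped from the equality in Theorem \ref{thm:exact}, even for long
secrets.
\end{rem}

The range $t>p$ leaves two questions open.

\begin{problem}
For an odd prime $q$, does $\lambda_q(\Gamma_{t,2})$ tend to $3/2$ as $t$ grows?
For an odd prime $p\neq q$ and a fixed $d$, is
$\mu_q(\Gamma_{t,p},d)=\lceil3d/2\rceil$ for all large $t$?
\end{problem}

\end{document}
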